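\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Esp}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tauB}{\overline{\tau}}
\newcommand{\Op}{\mathcal{T}}

\title{\Large\sc Hermite ranks of sample quantiles for functionals of Gaussian sequences with a given number of branches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\small\begin{minipage}{12cm}
The rate of a sample quantile of a functional $g$ of a long-memory Gaussian sequence depends on a local Hermite rank. We prove that this rank never exceeds the number $L$ of branches of $g$ at the quantile, even if $g$ has jumps, and we find all possible local behaviours of the rank. A continuous $g$ attains the bound at every quantile only if $L=1,2$ or $4$, but for every $L$ a smooth $g$ comes within $O(\log^2L)$ of it.
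\end{minipage}}
\end{center}

\section{Introduction}

This note deals with the Hermite ranks that govern the sample quantiles of a functional of a Gaussian sequence. We begin with some notation. Throughout, $Y$ is a standard Gaussian variable with density $\phi$, and $g$ is a measurable function. The distribution function of $g(Y)$, its derivative and its quantile of order $p$ are written $F$, $f$ and $\xi(p)$. We write $\widehat F$ and $\widehat\xi(p)$ for the empirical versions computed from $g(Y(1)),\ldots,g(Y(n))$, where $\{Y(i)\}$ is a stationary Gaussian sequence with the same marginal law as $Y$ and with correlation function $\rho$.

For independent data, Bahadur (1966) and Ghosh (1971) showed that $\widehat\xi(p)-\xi(p)$ equals $\{p-\widehat F(\xi(p))\}/f(\xi(p))$ to first order. Coeurjolly (2008a,b) extended this to correlations of order $i^{-\alpha}$. Two integers appear in his statements. The hypothesis involves the number $L$ of solutions of $g(t)=\xi(p)$. The conclusion involves the least Hermite rank $\tauB_p$ of $\ind_{\{g\le u\}}-F(u)$ for $u$ near $\xi(p)$, and gives the rate $n^{-1/2}$ when $\alpha\tauB_p>1$. We ask how large $\tauB_p$ can be for a given $L$. In other words, how many branches does $g$ need in order to hide long memory from the sample quantiles?

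The closest earlier results concern the least rank over all levels $u$. It was introduced by Dehling and Taqqu (1989), and it coincides with the generative exponent of Damian, Pillaud-Vivien, Lee and Bruna (2024). The latter authors show that it is at most $2$ for polynomials and equals $4$ for $t^2e^{-t^2}$. They also obtain smooth functions of every rank by a local construction, in which level sets move away from Gauss--Hermite nodes along a differential equation. Piecewise linear functions are treated by Damian, Lee and Bruna (2025), and the instability of ranks larger than one by Bai and Taqqu (2018). To our knowledge, the least number of branches needed for a given rank has not been studied.

For continuous $g$, the bound $\tauB_p\le L$ follows from the classical count of sign changes (Karlin and Studden, 1966). Coeurjolly's hypothesis, however, lets $g$ jump over the level any number of times. The count then fails, and the rank at the level $\xi(p)$ itself can be arbitrarily large. We prove that $\tauB_p\le L$ still holds, as a consequence of the transcendence theorem of Ax (1971), and we characterize the possible local behaviours of the rank. We then ask whether a continuous function can attain the bound at all levels at once. Up to monotone transformations there are exactly three such functions. On the other hand, we construct for every $L$ a smooth function with $L$ strictly monotone pieces whose rank is at least $L-O(\log^2L)$ at every level. Section~\ref{sec-res} states these results and applies them to sample quantiles. Section~\ref{sec-proofs} contains the proofs.

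\section{Main results}\label{sec-res}

The Hermite polynomials are defined by $H_0=1$ and $(H_{j-1}\phi)'=-H_j\phi$. For $u\in\RR$, put
$$
h_u=\ind_{\{g\le u\}}-F(u),\qquad c_j(u)=\Esp\big(h_u(Y)H_j(Y)\big),\qquad \tau(u)=\inf\{j\ge1:c_j(u)\neq0\},
$$
and for $0<p<1$ put
$$
\tau_p=\tau(\xi(p)),\qquad \tauB_p=\lim_{\delta\downarrow0}\ \min_{|u-\xi(p)|<\delta}\tau(u).
$$
Thus $\tauB_p$ is the rank of Coeurjolly (2008b) for the most favourable choice of neighbourhood. We use his hypothesis in the following form.

\medskip
\noindent\textbf{Assumption $\mathbf{A}_L(\xi)$:} there are disjoint open intervals $U_1,\ldots,U_L$, on each of which $g$ is a $\mathcal C^1$-diffeomorphism taking the value $\xi$, and $g$ is bounded away from $\xi$ outside their union.
\medskip

The last condition is implicit in Coeurjolly (2008b), where it is used to compute the density. For $u$ near $\xi$, let $t_i(u)$ be the solution of $g(t)=u$ in $U_i$, and let $\epsilon_i$ be the sign of $g'$ on $U_i$. Then $\mathbf A_L(u)$ holds, $f(u)=\sum_i\phi(t_i(u))|t_i'(u)|>0$, and there are constants $C_j$ such that
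\begin{equation}\label{cj}
c_j(u)=C_j-\sum_{i=1}^L\epsilon_i\,(H_{j-1}\phi)(t_i(u)),\qquad j\ge1.
\end{equation}
If $g$ is continuous, then $\{g\le u\}$ is a union of intervals whose finite endpoints are the $t_i(u)$, and (\ref{cj}) holds with $C_j=0$. No differentiability is needed for this last fact.

\begin{theorem}\label{th-local}
Fix $L\ge1$, $0<p<1$ and $\xi\in\RR$. Let $\kappa$ be a function from a neighbourhood of $\xi$ to the positive integers. The following statements are equivalent.

$(i)$ There is a function $g$ satisfying $\mathbf A_L(\xi)$, with $\xi(p)=\xi$, such that $\tau=\kappa$ near $\xi$.

$(ii)$ On some neighbourhood of $\xi$, $\kappa$ is upper semicontinuous and $\kappa(u)\le L$ for $u\ne\xi$.

\noindent In particular, the pairs $(\tauB_p,\tau_p)$ that occur under $\mathbf A_L(\xi(p))$ are exactly the pairs of integers with $1\le\tauB_p\le\min(L,\tau_p)$.
\end{theorem}

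\begin{remark}
The bound depends on the form of $\phi$. For $u$ near $\xi(p)$, the law of $Y$ given $g(Y)=u$ is a quadrature rule with $L$ nodes, exact in degrees less than $\tauB_p$. Rules with $L$ moving nodes can be exact up to degree $2L-2$, so this only gives $\tauB_p\le2L-1$. For other densities the bound $L$ can fail. Let $Z$ have density $2/\{\pi(1+t^2)^2\}$, and let $g(t)=t-1/t$, which has two branches. The conditional law of $Z$ on the level set $\{t,-1/t\}$ has weights $1/(1+t^2)$ and $t^2/(1+t^2)$, hence mean $0$ and variance $1$. So every $\ind_{\{g(Z)\le u\}}$ is uncorrelated with both $Z$ and $Z^2$.
\end{remark}

We now consider all levels together. Let $\mathcal G_L$ be the set of continuous functions on $\RR$ that take each value at most $L$ times. For $g\in\mathcal G_L$, put
$$
m(g)=\min_{0<p<1}\tau_p=\min_{0<p<1}\tauB_p .
$$
This is the least $j\ge1$ for which $\Esp(H_j(Y)\mid g(Y))$ is not almost surely zero, that is, the generative exponent of $g$.

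\begin{theorem}\label{th-rigid}
Let $g\in\mathcal G_L$. Then $m(g)\le L$. Equality holds if and only if $L\in\{1,2,4\}$ and $g$ is a continuous, strictly monotone function of $g_L$, where
$$
g_1(t)=t,\qquad g_2(t)=t^2,\qquad g_4(t)=t^2e^{-t^2}.
$$
\end{theorem}

\begin{theorem}\label{th-smooth}
There is an absolute constant $C_*$ with the following property. For every $L\ge2$ there is a $\mathcal C^\infty$-diffeomorphism $\Theta:\RR\to(0,L\pi)$ such that $g=\cos\Theta$ satisfies
$$
m(g)\ \ge\ L-C_*\log^2L .
$$
This function belongs to $\mathcal G_L$ and satisfies $\mathbf A_L(\xi(p))$ for every $0<p<1$.
\end{theorem}

\begin{remark}
For $L\notin\{1,2,4\}$, the maximum of $m$ over $\mathcal G_L$ therefore lies between $L-C_*\log^2L$ and $L-1$. We do not determine its exact value.
\end{remark}

It follows that $1/\alpha$ is the critical number of branches for the rate $n^{-1/2}$.

\begin{corollary}\label{cor}
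Assume that $\rho(i)\sim i^{-\alpha}$ for some $\alpha>0$, and let $0<p<1$.

$(i)$ Let $L<1/\alpha$ and let $g$ satisfy $\mathbf A_L(\xi(p))$. For every $p'\ne p$ close to $p$, we have $\tau_{p'}\le L$, and $n^{\alpha\tau_{p'}/2}(\widehat\xi(p')-\xi(p'))$ has a nondegenerate limit law. In particular, $\widehat\xi(p')$ is not $\sqrt n$-consistent.

$(ii)$ If $L>1/\alpha$, there is a function $g$ satisfying $\mathbf A_L(\xi(p))$ for which $\sqrt n(\widehat\xi(p')-\xi(p'))$ is asymptotically normal for every $p'$ close to $p$.

$(iii)$ If $L\ge2$ and $L-C_*\log^2L>1/\alpha$, the function of Theorem~\ref{th-smooth} has this property for every $0<p'<1$.
\end{corollary}

\section{Proofs}\label{sec-proofs}

\subsection{Auxiliary lemmas}

The first lemma rests on the following theorem of Ax (1971). \emph{Let $y_1,\ldots,y_r$, $r\ge1$, be germs of holomorphic functions of one variable, linearly independent over $\mathbb Q$ modulo constants. Then the field $\CC(y_1,\ldots,y_r,e^{y_1},\ldots,e^{y_r})$ has transcendence degree at least $r+1$ over $\CC$.}

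\begin{lemma}\label{lem-ax}
Let $\epsilon_1,\ldots,\epsilon_L\in\{-1,1\}$ and $D_0,\ldots,D_{L-1}\in\RR$. Every solution with distinct coordinates of the system
\begin{equation}\label{system}
\sum_{i=1}^L\epsilon_iH_j(t_i)e^{-t_i^2/2}=D_j,\qquad 0\le j<L,
\end{equation}
is isolated among the solutions in $\CC^L$.
\end{lemma}

\begin{proof}
Suppose that such a solution $x$ is not isolated. The analytic set defined by (\ref{system}) then has positive dimension at $x$, so it contains a nonconstant holomorphic arc $z\mapsto t(z)$ with $t(0)=x$. Let $\mathbb K=\CC(t_1,\ldots,t_L)$ be the field generated by the germs $t_i(z)$. The determinant of the matrix $(H_j(t_i))$ is a Vandermonde determinant, and it is nonzero at $z=0$. By Cramer's rule, $e^{-t_i^2/2}\in\mathbb K$ for every $i$.

Put $y_i=-t_i^2/2$. Renumber so that $y_1,\ldots,y_r$ is a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. We have $r\ge1$, because the arc is not constant. Every $t_i^2$ lies in $\CC(y_1,\ldots,y_r)$, so $\mathbb K$ has transcendence degree at most $r$. But $\mathbb K$ contains all the $y_i$ and $e^{y_i}$, which contradicts Ax's theorem.
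\end{proof}

The next two lemmas serve for Theorem~\ref{th-smooth}. They use the Hermite functions
$$
e_k(t)=(\sqrt\pi\,k!)^{-1/2}H_k(\sqrt2\,t)\,e^{-t^2/2}.
$$
These are orthonormal for Lebesgue measure and satisfy the classical relations
\begin{equation}\label{herm}
|e_k|\le1,\qquad e_k'=\sqrt{2k}\,e_{k-1}-te_k,\qquad e_k''=(t^2-2k-1)e_k .
\end{equation}
Let $K\ge1$ be a parameter, and put
$$
\lambda=K\log L,\qquad M=L-\lceil3\lambda\log L\rceil,\qquad I=[2,L\pi-2].
$$
We assume that $L\ge16$ and $M\ge\lambda$, which holds for large $L$ when $K$ is fixed. The letters $C,c$ denote positive constants that may change from line to line and depend on neither $K$ nor $L$. A square integrable function has \emph{spectrum} in a set if it is a superposition of the functions $e^{i\omega\theta}$ with $\omega$ in that set. We first change variable so that $e_0,\ldots,e_{M-1}$ are supported in $[0,L\pi]$ and almost have spectrum in $[-1,1]$.

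\begin{lemma}\label{lem-band}
There is an increasing $\mathcal C^\infty$-diffeomorphism $X:(0,L\pi)\to\RR$ such that, for $0\le k<M$, the function $G_k=e_k\circ X$, extended by zero, is $\mathcal C^\infty$ on $\RR$ and satisfies:

$(a)$ for $0\le r\le6$, $|G_k^{(r)}|\le L^C$ on $\RR$ and $|G_k^{(r)}|\le L^{C-cK}$ outside $I$;

$(b)$ $\big|\int G_k(\theta)e^{i\omega\theta}d\theta\big|\le L^{C-cK}|\omega|^{-6}$ for $|\omega|\ge1$.
\end{lemma}

\begin{proof}
Put $\nu=(\lambda/M)^{2/3}$ and $b=\sqrt{2M(1+\nu)}$. Then $\nu\le1$, $M\nu\ge1$ and $b^2\le4L$.

\emph{Step 1: tails.} The function $e_k'^2-(t^2-2k-1)e_k^2$ has derivative $-2te_k^2$ and vanishes at infinity, so it is nonnegative for $t>0$. For $t\ge\sqrt{2M}$, the function $e_k^2$ is convex and tends to $0$, so it is nonincreasing. Hence $(e_k^2)'\le-2\sqrt{t^2-2M}\,e_k^2$ there, and
$$
|e_k(t)|\le\exp\Big(-\int_{\sqrt{2M}}^t\frac xt\sqrt{x^2-2M}\,dx\Big)=\exp\Big(-\frac{t^2}3\Big(1-\frac{2M}{t^2}\Big)^{3/2}\Big).
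$$
If $t^2\ge b^2-1$, then $t^2\ge M(2+\nu)$ and $1-2M/t^2\ge\nu/3$. Using parity, we get
$$
|e_k(t)|\le e^{-\lambda t^2/(16M)}\le e^{-\lambda/16}e^{-t^2/(32M)}
$$
for such $t$. The second relation in (\ref{herm}) now gives
\begin{equation}\label{tail}
(1+|t|)^{12}|e_k^{(r)}(t)|\le L^{C-cK}\qquad\text{for }t^2\ge b^2-1,\quad r\le6,\quad k<M.
\end{equation}

\emph{Step 2: a phase.} For $\sigma$ in the strip $0\le\operatorname{Im}\sigma\le\pi/9$, put $w=1/\cosh\sigma$ and $\gamma=\int_0^\sigma dz/\cosh z$. Then $\sin\gamma=\tanh\sigma$ and $\cos\gamma=w$. Define
$$
\psi(\sigma)=\frac{L\pi}2+M\gamma+\frac{b^2}4\sin2\gamma+2\lambda\sigma,\qquad\text{so that}\qquad\psi'=b^2w^3-M\nu w+2\lambda .
$$
In the strip, $|\arg w|\le\pi/9$. Therefore $\operatorname{Im}\gamma\ge0$, and
$$
\operatorname{Re}\psi'\ge M|w|^3-M\nu|w|+2\lambda\ge2\lambda-M\nu^{3/2}=\lambda .
$$
Thus $\psi$ is an increasing diffeomorphism of $\RR$, and $\operatorname{Im}\psi\ge\lambda\operatorname{Im}\sigma$ in the strip.

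We next prove an inequality of Bernstein--Walsh type. Write $e_k'(t)=Q(t)e^{-t^2/2}$, where $\deg Q\le M$. With $\zeta=e^{i\gamma}$,
$$
e_k'(b\sin\gamma)\exp\Big(iM\gamma+\frac{ib^2}4\sin2\gamma\Big)=\zeta^M\,Q\Big(b\,\frac{\zeta-\zeta^{-1}}{2i}\Big)\exp\Big(\frac{b^2}4(\zeta^2-1)\Big).
$$
The right side is an entire function of $\zeta$. On the unit circle its modulus is at most $\sup_{|t|\le b}|e_k'(t)|\le2b$, so the same bound holds in the unit disc. Consequently, in the strip and for $\omega\ge1$,
$$
\big|e_k'(b\tanh\sigma)e^{i\omega\psi(\sigma)}\big|\le2b\,e^{-2\lambda\operatorname{Im}\sigma}e^{-(\omega-1)\operatorname{Im}\psi}\le2b\,e^{-\omega\lambda\operatorname{Im}\sigma}.
$$
Define $\widetilde X$ on $\RR$ by $\widetilde X(\psi(\sigma))=b\tanh\sigma$, and let $\widetilde G_k=e_k\circ\widetilde X$. Moving the line of integration to $\operatorname{Im}\sigma=\pi/9$, we obtain for $\omega\ge1$
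\begin{equation}\label{shift}
\Big|\int\widetilde G_k'e^{i\omega\theta}d\theta\Big|=\Big|\int e_k'(b\tanh\sigma)e^{i\omega\psi}\,bw^2d\sigma\Big|\le Cb^2e^{-\pi\lambda\omega/9}\le L^{C-cK}\omega^{-5}.
\end{equation}

\emph{Step 3: the endpoints.} At $\sigma=\log L$ we have $w\le2/L$. Hence $b^2w^2\le1$ and
$$
\psi(\log L)\le(L+M)\pi/2+4+2\lambda\log L\le L\pi-2 .
$$
Since $\psi(-\sigma)=L\pi-\psi(\sigma)$, it follows that $\widetilde X^2\ge b^2-1$ outside $I$. On $\RR$, we have $\psi'\ge1$, and the first six derivatives of $\psi$ are $O(L)$. So, regarding $w$ as a function of $\theta=\psi(\sigma)$, we have $|\widetilde X^{(r)}|\le L^Cw^2$ for $1\le r\le6$, and $\int w^2d\theta\le CL$.

Fix a smooth nonincreasing function $\beta$ on $(0,\infty)$, equal to $1/\theta$ near $0$ and to $0$ on $[1,\infty)$. Put
$$
X(\theta)=\widetilde X(\theta)-\beta(\theta)+\beta(L\pi-\theta),\qquad 0<\theta<L\pi .
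$$
This is an increasing diffeomorphism onto $\RR$. It equals $\widetilde X$ on $I$, and it satisfies $|X|\ge|\widetilde X|$ and $|X^{(r)}|\le L^C(1+|X|)^{r+1}$ for $1\le r\le6$. The Gaussian decay of $e_k$ makes $G_k$ smooth at $0$ and $L\pi$. The chain rule, with (\ref{herm}) on $I$ and (\ref{tail}) outside $I$, gives $(a)$. It also gives $|\widetilde G_k^{(r)}|\le L^{C-cK}w^2$ outside $I$ for $1\le r\le6$. Hence $\|G_k^{(6)}-\widetilde G_k^{(6)}\|_1\le L^{C-cK}$. After five integrations by parts, the final bound in (\ref{shift}) holds with $G_k'$ in place of $\widetilde G_k'$. One more integration by parts gives $(b)$ for $\omega\ge1$, and conjugation gives it for $\omega\le-1$.
\end{proof}

For a function $G$ that is integrable together with its first four derivatives, put
$$
\Op G(s)=\sum_{\ell\ge1}\frac{\sin\ell s}{\sin s}\int G(\theta)\sin(\ell\theta)\,d\theta .
$$
The trigonometric polynomial $\sin\ell s/\sin s$ is bounded by $\ell$, and its derivative by $\ell^2$. Thus $\Op G$ is even and $2\pi$-periodic, and
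\begin{equation}\label{Tbound}
\|\Op G\|_\infty+\|(\Op G)'\|_\infty\le C\|G^{(4)}\|_1 .
\end{equation}
If $G$ is smooth with compact support, then $\Op G$ is smooth, and Poisson's summation formula gives
\begin{equation}\label{poisson}
\sum_{l\in\mathbb Z}\big\{G(2\pi l+s)-G(2\pi l-s)\big\}=\frac2\pi\,\sin s\ \Op G(s).
\end{equation}

\begin{lemma}\label{lem-dual}
There are real $\mathcal C^\infty$ functions $z_0,\ldots,z_{M-1}$, supported in $[1,L\pi-1]$, such that $|z_k^{(r)}|\le L^C$ for $r\le4$ and
$$
\|\Op(G_j'z_k)-\delta_{jk}\|_\infty\le L^{C-cK},\qquad 0\le j,k<M .
$$
\end{lemma}

\begin{proof}
Put $\chi_k(\theta)=-\int_{-\infty}^{X(\theta)}e_k(t)\,dt$ on $(0,L\pi)$, and $\chi_k=0$ elsewhere. A change of variable and an integration by parts give $\int G_j'\chi_k=\delta_{jk}$. Since $\int(1+t^2)e_k^2=k+3/2$, we have $\|e_k\|_1\le L^C$, and so $\|\chi_k\|_2\le L^C$.

Let $\chi_k^+$ be the orthogonal projection of $\chi_k$ on the functions with spectrum in $[0,1]$, and put $y_k=4\operatorname{Re}(ie^{-i\theta}\chi_k^+)$. Then $y_k$ has spectrum in $[-1,1]$, so $\|y_k^{(r)}\|_2+\|y_k^{(r)}\|_\infty\le L^C$ for all $r$. Moreover,
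$$
y_k\sin\theta=2\operatorname{Re}\chi_k^+-2\operatorname{Re}(e^{-2i\theta}\chi_k^+).
$$
The first term is the projection of $\chi_k$ on the functions with spectrum in $[-1,1]$. The second has spectrum in $\{1\le|\omega|\le2\}$. So if $B$ is real with spectrum in $[-1,1]$, then $\int By_k\sin\theta=\int B\chi_k$. In addition, the Fourier transform of $By_k$ is continuous and vanishes for $|\omega|\ge2$. Therefore
\begin{equation}\label{exact}
\Op(By_k)(s)=\int B\chi_k\qquad\text{for all }s .
\end{equation}

Let $\eta$ be smooth, equal to $1$ on $I$ and to $0$ outside $[1,L\pi-1]$, with $|\eta^{(r)}|\le C$ for $r\le4$. Put $z_k=\eta y_k$. Let $B_j$ be the projection of $G_j'$ on the functions with spectrum in $[-1,1]$. By Lemma~\ref{lem-band} and Plancherel's formula,
$$
\|(G_j'-B_j)^{(r)}\|_2+\|(\eta G_j'-G_j')^{(r)}\|_2\le L^{C-cK},\qquad r\le4 .
$$
By (\ref{Tbound}), Leibniz's rule and the Cauchy--Schwarz inequality, $\Op(G_j'z_k)$ is uniformly within $L^{C-cK}$ of $\Op(B_jy_k)$. By (\ref{exact}), the latter equals $\int B_j\chi_k$, which is within $L^{C-cK}$ of $\int G_j'\chi_k=\delta_{jk}$.
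\end{proof}

\subsection{Proof of Theorem~\ref{th-local}}

\textbf{$(i)$ implies $(ii)$.} Near $\xi$ the functions $c_j$ are continuous, so the sets $\{\tau>j\}=\{c_1=\cdots=c_j=0\}$ are closed. Thus $\tau$ is upper semicontinuous.

Suppose that $u_n\to\xi$, $u_n\ne\xi$ and $\tau(u_n)>L$. By (\ref{cj}), the vectors $(t_i(u_n))_i$ solve (\ref{system}) with $D_j=\sqrt{2\pi}\,C_{j+1}$. They converge to $(t_i(\xi))_i$ and differ from it. This limit is a solution with distinct coordinates, which contradicts Lemma~\ref{lem-ax}.

\medskip
\noindent\textbf{$(ii)$ implies $(i)$.} As in Damian et al.\ (2024), we start from the Gauss--Hermite rule. Let $x_1<\cdots<x_L$ be the zeros of $H_L$. There are weights $\mu_i>0$ such that $\sum_i\mu_iH_j(x_i)=\delta_{j0}$ for $0\le j<L$. Put $k=\kappa(\xi)$.

We first build the set $\{g\le\xi\}$. For small $\varepsilon>0$, let
$$
V_i=(x_i-\varepsilon,x_i+\varepsilon),\qquad D=\RR\setminus\bigcup_iV_i,\qquad E'=\bigcup_i(x_i-\varepsilon,x_i],
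$$
and let $W=[x_L+1,x_L+2]$. We look for $\varphi=p\ind_D+Q\ind_W$, with $Q$ a polynomial of degree at most $k$, such that
\begin{equation}\label{mom}
\int(\varphi+\ind_{E'})H_j\phi=p\,\delta_{j0}+\varepsilon\,\delta_{jk},\qquad0\le j\le k .
\end{equation}
This is a linear system for $Q$. Its matrix is a fixed invertible Gram matrix, and its right side is $O(\varepsilon)$. So $0\le\varphi\le1$ for small $\varepsilon$. By Lyapunov's convexity theorem, finitely many integrals of a $[0,1]$-valued function against integrable densities can be reproduced by an indicator. Hence (\ref{mom}) holds with $\varphi$ replaced by $\ind_{E''}$ for some measurable $E''\subset D$. The set $E=E'\cup E''$ has Gaussian measure $p$, and $\ind_E-p$ has Hermite rank $k$.

Next we move the points $x_i$. Define $\Gamma:\RR^L\to\RR^L$ by
$$
\Gamma_j(t)=\int_EH_j\phi+\sum_{i=1}^L\int_{x_i}^{t_i}H_j\phi,\qquad0\le j<L .
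$$
Its Jacobian matrix at $x$ is $(H_j(x_i)\phi(x_i))$, which is invertible. Put $a_0(u)=p+u-\xi$. For $1\le j<\min(k,L)$, choose a smooth function $a_j\ge0$ whose zero set near $\xi$ is the closed set $\{\kappa>j\}$; this set contains $\xi$. For $k\le j<L$, let $a_j$ be the constant $\Gamma_j(x)$. Then $a(\xi)=\Gamma(x)$ and $a'(\xi)=(1,0,\ldots,0)$. So $t(u)=\Gamma^{-1}(a(u))$ is defined and smooth near $\xi$, and $t_i'(\xi)=\mu_i/\phi(x_i)>0$.

Choose $\delta\in(0,1)$ such that each $t_i$ is a diffeomorphism from $(\xi-\delta,\xi+\delta)$ onto an interval $U_i\subset V_i$. Let $g=t_i^{-1}$ on $U_i$, $g=\xi-1$ on the rest of $E$, and $g=\xi+1$ elsewhere. Then $\mathbf A_L(\xi)$ holds. For $|u-\xi|<\delta$ we have
$$
\{g\le u\}=E''\cup\bigcup_i(x_i-\varepsilon,t_i(u)],
$$
so $F(u)=a_0(u)$ and $c_j(u)=a_j(u)$ for $1\le j<L$. In particular $\xi(p)=\xi$. Also $\tau(\xi)=k$, because $\{g\le\xi\}=E$.

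Let $u\ne\xi$ be close to $\xi$. By $(ii)$ and by the first part of the proof, both $\kappa(u)$ and $\tau(u)$ are at most $\min(k,L)$. For $1\le j<\min(k,L)$, we have $c_j(u)=0$ if and only if $\kappa(u)>j$. Hence $\tau(u)=\kappa(u)$.

The last assertion of the theorem follows by taking $\kappa$ constant outside $\{\xi\}$.\qed

\subsection{Proof of Theorem~\ref{th-rigid}}

\textbf{The shape of $g$.} The quantiles $\xi(p)$ fill the interval $J=(\inf g,\sup g)$. For $u\in J$, the function $h_u$ changes sign at $r\le L$ points $s_1,\ldots,s_r$. Then $\int h_u(t)\prod_i(t-s_i)\phi(t)\,dt\ne0$, so $\tau(u)\le r$. This proves $m(g)\le L$.

Assume that $m(g)=L$. Then each $u\in J$ is taken exactly $L$ times, and $g-u$ changes sign each time. So $g$ has no local extremum in the open set $g^{-1}(J)$, and it is strictly monotone on each component of that set. Suppose that the image of one component had an endpoint $u_0\in J$. Then $u_0$ would lie in the open images of $L$ other components, and some value close to $u_0$ would be taken $L+1$ times. Hence there are exactly $L$ components, and each is mapped onto $J$. The complement of $g^{-1}(J)$ is finite, so it consists of points $x_1<\cdots<x_{L-1}$, at which $g$ alternately attains its two extreme values.

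This settles the case $L=1$, so let $L\ge2$. Replacing $g$ by $-g$ if necessary, we assume that $g$ decreases on the last component. Let $t_1<\cdots<t_L$ be the solutions of $g(t)=u$. By (\ref{cj}) with $C_j=0$,
\begin{equation}\label{alt}
\sum_{i=1}^L(-1)^iQ(t_i)\phi(t_i)=0\qquad\text{whenever }\deg Q\le L-2 .
\end{equation}
The choice $Q(t)=\prod_{l\ne i,i+1}(t-t_l)$ gives $(Q\phi)(t_i)=(Q\phi)(t_{i+1})$. This has two consequences. First,
\begin{equation}\label{equal}
\phi(t_i)\prod_{l\ne i}|t_i-t_l|\quad\text{does not depend on }i .
\end{equation}
Second, by Rolle's theorem, there is $\omega_i\in(t_i,t_{i+1})$ such that
\begin{equation}\label{rolle}
\omega_i=\sum_{l\ne i,i+1}\frac1{\omega_i-t_l}.
\end{equation}

\medskip
\noindent\textbf{The possible values of $L$.} Let $L\ge3$, and let $Z=\{x_{L-2},x_{L-4},\ldots\}$ be the set of minimizers of $g$. Let $u\downarrow\inf g$. For $z=x_i\in Z$, the points $t_i<z<t_{i+1}$ both tend to $z$. The remaining indices form the set $N=\{L\}$ if $L$ is odd, and $N=\{1,L\}$ if $L$ is even. For $l\in N$ we have $|t_l|\to\infty$.

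Put $T=\max_l|t_l|$. The quantity (\ref{equal}) is at most $\phi(T)(2T)^{L-1}$. For $z=x_i\in Z$, it is at least a positive constant times $t_{i+1}-t_i$. Hence $t_i$, $t_{i+1}$ and $\omega_i$ are all $z+O(T^{-3})$, and (\ref{rolle}) becomes
$$
z-\sum_{z'\in Z\setminus\{z\}}\frac2{z-z'}=\sum_{l\in N}\frac1{z-t_l}+O(T^{-3}).
$$
The left side does not depend on $u$, and the right side tends to $0$. Both sides therefore vanish, so that
$$
\sum_{l\in N}\frac1{z-t_l}=O(T^{-3})\qquad\text{for every }z\in Z .
$$
For odd $L$ this says that $1/(z-T)=O(T^{-3})$, which is false. For even $L$, multiplying by $(z-t_1)(z-t_L)=O(T^2)$ shows that $t_1+t_L\to2z$ for every $z\in Z$. So $Z$ has only one element. Since it has $L/2-1$ elements, $L=4$.

\medskip
\noindent\textbf{The cases $L=2$ and $L=4$.} Let $P(t)=\prod_i(t-t_i)$, so that $E=\{g>u\}=\{P<0\}$. The polynomial $Q(t)=P(t)-P(-t)$ is odd and has degree less than $L=\tau(u)$. Hence $\int_EQ\phi=0$. The integral over $E\cap(-E)$ vanishes by symmetry, and $Q<0$ on $E\setminus(-E)$. So this last set is null, and the $t_i$ are symmetric about $0$. It follows that $g$ is even, which settles the case $L=2$.

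For $L=4$, write the solutions as $\pm t_3,\pm t_4$. Taking $Q(t)=t$ in (\ref{alt}) gives $t_3\phi(t_3)=t_4\phi(t_4)$, that is, $g_4(t_3)=g_4(t_4)$. Thus $t_3<1<t_4$ for all $u$, and $x_3=1$. On $[0,1]$ both $g$ and $g_4$ increase, so $g=\varphi\circ g_4$ there for some continuous increasing $\varphi$. The relations $g(t_4)=g(t_3)$ and $g_4(t_4)=g_4(t_3)$ extend this identity to $(1,\infty)$, and parity extends it to $\RR$.

Conversely, $m$ is unchanged by strictly monotone transformations. The odd coefficients $c_j(u)$ vanish for $g_2$ and $g_4$ by parity, and $c_2(u)$ vanishes for $g_4$ by (\ref{cj}). So $m(g_L)=L$ for $L=1,2,4$.\qed

\subsection{Proof of Theorem~\ref{th-smooth}}

It suffices to treat large $L$, since $C_*$ may be enlarged. By Lemma~\ref{lem-band}, (\ref{poisson}) and (\ref{cj}), the function $\cos X^{-1}$ almost has rank larger than $M$. We correct it so that the coefficients vanish exactly. For $v\in\RR^M$, put
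$$
S_v(\theta)=\theta+\sum_{k<M}v_kz_k(\theta),\qquad\Psi(s,v)=\big(\Op(G_j\circ S_v)(s)\big)_{0\le j<M}.
$$
Each $G_j\circ S_v$ is smooth in $(\theta,v)$ and vanishes for $\theta\notin(0,L\pi)$. So $\Psi$ is smooth, and it is even and $2\pi$-periodic in $s$.

There are absolute constants $C'\ge1$ and $c'>0$ such that, with $\delta=L^{C'-c'K}$ and $z=(z_k)_k$, the following bounds hold for all $s,\theta$ and all $|v|\le1$:
\begin{gather}
|\Psi(s,0)|+|\partial_s\Psi(s,0)|+\|\partial_v\Psi(s,0)-\mathrm{Id}\|\le\delta,\label{small}\\
\|\partial_v^2\Psi(s,v)\|+\|\partial_s\partial_v\Psi(s,v)\|+|z(\theta)|+|z'(\theta)|\le L^{C'}.\label{poly}
\end{gather}
Indeed, the first two terms of (\ref{small}) are bounded by inserting Lemma~\ref{lem-band}$(b)$ in the series that defines $\Op$. The third is bounded by Lemma~\ref{lem-dual}. Inequality (\ref{poly}) follows from (\ref{Tbound}), Lemma~\ref{lem-band}$(a)$ and Lemma~\ref{lem-dual}, since it involves at most six derivatives of $G_j$ and four of $z_k$. Passing from entries to Euclidean and operator norms costs only a fixed power of $L$.

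We now fix $K=\max\{1,(3C'+1)/c'\}$, so that $\delta L^{2C'}\le1/L\le1/16$. On the ball $|v|\le2\delta$,
$$
\|\partial_v\Psi-\mathrm{Id}\|\le\delta+2\delta L^{C'}\le1/2 .
$$
Hence $v\mapsto v-\Psi(s,v)$ is a contraction of this ball into itself. Let $v(s)$ be its fixed point, so that $\Psi(s,v(s))=0$. By uniqueness, $v(\cdot)$ is even and $2\pi$-periodic. It is continuous, hence smooth by the implicit function theorem, and
$$
|v'(s)|\le2\,|\partial_s\Psi(s,v(s))|\le2(\delta+2\delta L^{C'})\le6\delta L^{C'}.
$$
Put $R(\theta)=S_{v(\theta)}(\theta)$. Then $|R'-1|\le8\delta L^{2C'}\le1/2$, and $R$ is the identity outside $[1,L\pi-1]$. So $R$ is an increasing diffeomorphism of $(0,L\pi)$. We define
$$
\Theta=(X\circ R)^{-1},\qquad g=\cos\Theta .
$$
Clearly $g\in\mathcal G_L$, and $\mathbf A_L(u)$ holds for every $u\in(-1,1)$.

Let $u=\cos s$ with $0<s<\pi$. The solutions of $g(t)=u$ are the points $X(R(\theta))$ with $\theta=2\pi l\pm s\in(0,L\pi)$, and $g'$ has sign $\mp$ there. At all these $\theta$ we have $v(\theta)=v(s)$. Applying (\ref{poisson}) to $G_j\circ S_{v(s)}$ therefore gives
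$$
\sum_{i=1}^L\epsilon_i\,e_j(t_i(u))=-\frac2\pi\,\sin s\ \Psi_j(s,v(s))=0,\qquad0\le j<M .
$$
The functions $e_0,\ldots,e_{M-1}$ span the same space as $H_0\phi,\ldots,H_{M-1}\phi$. By (\ref{cj}) with $C_j=0$, we conclude that $c_1(u)=\cdots=c_M(u)=0$. Hence $m(g)\ge M+1\ge L-3K\log^2L$.\qed

\subsection{Proof of Corollary~\ref{cor}}

We follow the argument of Ghosh (1971) and Coeurjolly (2008b). Let $\mathbf A_L$ hold at $\xi=\xi(p')$, put $\tau=\tau_{p'}$, and assume that $\alpha\tau\ne1$. Write $r_n=n^{-\min(1,\alpha\tau)/2}$ and $\Sigma_n(h)=n^{-1}\sum_{i\le n}h(Y(i))$. The sequence $\Sigma_n(h_\xi)/r_n$ has a Gaussian limit law if $\alpha\tau>1$ (Breuer and Major, 1983). If $\alpha\tau<1$, it converges in law to a nonzero multiple of a Hermite variable of order $\tau$ (Dobrushin and Major, 1979; Taqqu, 1979).

Fix $y\in\RR$ and put $d_n=h_{\xi+yr_n}-h_\xi$. Then $\Esp\,d_n(Y)^2=O(r_n)$. By (\ref{cj}), the Hermite coefficients of $d_n$ of order less than $\tau$ are $O(r_n)$. Hence
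$$
\Esp\,\Sigma_n(d_n)^2\le\frac1n\sum_{|i|<n}\big\{O(r_n^2)|\rho(i)|+O(r_n)|\rho(i)|^\tau\big\}=o(r_n^2).
$$
It follows that
$$
\{\widehat\xi(p')\le\xi+yr_n\}=\{\widehat F(\xi+yr_n)\ge p'\}=\{-\Sigma_n(h_\xi)/r_n\le yf(\xi)+o_{\mathbb P}(1)\}.
$$
So $(\widehat\xi(p')-\xi)/r_n$ has the same limit law as $-\Sigma_n(h_\xi)/\{r_nf(\xi)\}$. Part $(i)$ now follows from the bound in Theorem~\ref{th-local}, part $(ii)$ from the same theorem with $\kappa\equiv L$, and part $(iii)$ from Theorem~\ref{th-smooth}.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.
\item Bahadur, R.R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.
\item Bai, S. and Taqqu, M.S. (2018). How the instability of ranks under long memory affects large-sample inference. \emph{Statist. Sci.} 33, 96--116.
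\item Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.
\item Coeurjolly, J.-F. (2008a). Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. \emph{Ann. Statist.} 36, 1404--1434.
\item Coeurjolly, J.-F. (2008b). Bahadur representation of sample quantiles for functional of Gaussian dependent sequences under a minimal assumption. \emph{Statist. Probab. Lett.} 78, 2485--2489. arXiv:math/0702440.
\item Damian, A., Lee, J.D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\item Damian, A., Pillaud-Vivien, L., Lee, J.D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Dehling, H. and Taqqu, M.S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.
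\item Dobrushin, R.L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.
\item Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1957--1961.
\item Karlin, S. and Studden, W.J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.
\item Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50, 53--83.
\end{list}}

\end{document}
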